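# When Does the Local Modified Half-Region Depth Determine the Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth function is used in place of a probability distribution, so it matters whether two distributions can share one. The modified half-region depth sees only the one-dimensional marginals of a process, and the local half-region depth can vanish identically. Agostinelli (2015) combined the two constructions in the local modified half-region depth. We ask how much of the distribution this depth retains when its threshold $\tau$ is held fixed.

For continuous curves it retains everything, and we give an inversion formula valid for every law. For curves recorded at $p$ points the answer depends on the tails, and we find exactly which exponential moments suffice. The depth determines every distribution with $\mathbb E\,e^{a\cdot X}<\infty$ if and only if all $a_j\neq0$ and
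$$\Big|\sum_{j=1}^p\coth(a_j\tau_j)\Big|+\sum_{j=1}^p\frac1{|\sinh(a_j\tau_j)|}\le p .$$
Otherwise, two different smooth positive densities with this moment have the same depth at every point. When the inequality is strict, the depth can be inverted by a contraction.

## 1 Introduction

Samples of curves are often explored through a depth function, which supplies ranks, central regions and outlier rules. All these summaries are computed from the map $y\mapsto d(y;P)$, so a feature of $P$ that this map ignores is lost to all of them. This motivates the following standard notion.

**Definition 1 (Characterization).** A depth $d$ *determines* a probability distribution $P$ if $P$ is the only Borel probability distribution $Q$ with $d(\cdot;Q)=d(\cdot;P)$.

Halfspace depth distinguishes between empirical distributions (Struyf and Rousseeuw, 1999) and between finitely supported ones (Koshevoy, 2002), but not between all distributions (Nagy, 2021). For functional data, the closest work is Wynne and Nagy (2021). They prove that the $h$-depth with a suitable kernel determines every law on a separable Hilbert space. That depth is a kernel mean embedding, and so it is linear in $P$.

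Local depths (Agostinelli and Romanazzi, 2011) involve a threshold $\tau$. For a large class of them, Francisci et al. (2023) recover the density in the limit $\tau\to0$. In an application, however, a single value of $\tau$ is chosen, and it need not be small.

Here we study the local modified half-region depth of Agostinelli (2015) at a single threshold. It is the smaller of two local averages, and it records neither the larger one nor which of the two was smaller. The inverse problem is therefore nonlinear. To our knowledge it has not been considered before.

We show that the depth determines every law of a continuous process, although each of its two parents fails to do so. Our main result concerns discretely recorded curves. There the same statement is false in every dimension, and we find the exact set of exponential moments that restore it.

The methods have classical antecedents. The recovery of a measure on a Banach space from balls, or from functions of the distance, was studied by Hoffmann-Jørgensen (1975), Gorin and Koldobskii (1987) and Preiss and Tišer (1991). Our uniqueness proof in finite dimension uses a weighted $L^2$ inequality in the manner of Carleman (1939). Our counterexamples start from a rapidly decaying solution of a difference inequality, as Meshkov (1992) does with a differential inequality. The additional difficulty here is to realize such a solution as the difference of two probability densities with exactly the same depth.

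Section 2 recalls the half-region depths, and Section 3 states the results. Section 4 gives examples and Section 5 some final comments. The Appendix contains three auxiliary propositions and all the proofs.

## 2 Functional Data Depth

Let $T$ be a nondegenerate compact interval, $\lambda$ the uniform probability on $T$, and $Y$ a random element of $C(T)$ with law $P$. Inequalities between functions are meant at every $t\in T$. The threshold $\tau\in C(T)$ is strictly positive.

The modified half-region depth (López-Pintado and Romo, 2011) and the local half-region depth (Agostinelli, 2015) are
$$d_{MHR}(y;P)=\min\big(\mathbb E\,\lambda\{t:Y(t)\ge y(t)\},\ \mathbb E\,\lambda\{t:Y(t)\le y(t)\}\big),$$
$$ld_{HR}(y;P,\tau)=\min\big(P(y\le Y\le y+\tau),\ P(y-\tau\le Y\le y)\big).$$

Both lose much of $P$. By Fubini's theorem, $d_{MHR}$ depends only on the laws of the single variables $Y(t)$. Next, suppose that $P$ has no atoms and $\int Y\,d\lambda=0$ almost surely. If $\int y\,d\lambda\le0$, then $Y\le y$ forces $Y=y$. If $\int y\,d\lambda\ge0$, then $Y\ge y$ does. Hence $ld_{HR}\equiv0$ for all such laws. Kuelbs and Zinn (2015) show that half-region depth, which dominates $ld_{HR}$, also vanishes for Brownian motion and many other standard processes.

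**Definition 2 (Local Modified Half-Region Depth, Agostinelli, 2015).** Put
$$\operatorname{EL}(y)=\mathbb E\big[\lambda\{t:Y(t)\ge y(t)\}\,\mathbf 1(|Y-y|\le\tau)\big],$$
$$\operatorname{HL}(y)=\mathbb E\big[\lambda\{t:Y(t)\le y(t)\}\,\mathbf 1(|Y-y|\le\tau)\big].$$
Then $ld_{MHR}(y;P,\tau)=\min(\operatorname{EL}(y),\operatorname{HL}(y))$.

The indicator is placed inside the expectation, in agreement with the sample version in that paper. For a random vector $X\in\mathbb R^p$ we use the same definition with $T=\{1,\dots,p\}$, $\lambda$ uniform and $\tau\in(0,\infty)^p$. For $p=1$ this is the local halfspace depth.

## 3 Characterization by Local Depth

### 3.1 The infinite dimensional case

The probability of a narrow band can be read from the depth of curves that oscillate rapidly across it. Let $s_n(t)=\max\{0,\min\{1,\tfrac12+n\sin nt\}\}$.

**Theorem 3 (Inversion formula).** *Let $l,u\in C(T)$ satisfy $0\le u-l<\tau$, and put $y_n=s_n\,(l+\tau)+(1-s_n)(u-\tau)$. For every Borel probability $P$ on $C(T)$,*
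$$P(l\le Y\le u)=2\lim_{n\to\infty}ld_{MHR}(y_n;P,\tau).$$
*Consequently, for each fixed $\tau$, the depth $ld_{MHR}$ determines every such $P$.*

### 3.2 The finite dimensional case

On a finite grid there is no room for such oscillations. For $a\in\mathbb R^p$ define
$$\gamma(a,\tau)=\frac1p\left(\Big|\sum_{j=1}^p\coth(a_j\tau_j)\Big|+\sum_{j=1}^p\frac1{|\sinh(a_j\tau_j)|}\right),$$
with $\gamma=\infty$ if some $a_j=0$. The next theorem is our main result.

**Theorem 4 (Exact moment criterion).** *Let $p\ge1$, $\tau\in(0,\infty)^p$ and $a\in\mathbb R^p$.*

*i. If $\gamma(a,\tau)\le1$, then $ld_{MHR}$ determines every $P$ with $\mathbb E\,e^{a\cdot X}<\infty$. It is enough to know the depth Lebesgue almost everywhere.*

*ii. If $\gamma(a,\tau)>1$, there are two different distributions with strictly positive $C^\infty$ densities whose depths agree at every point of $\mathbb R^p$. Both satisfy $\mathbb E\,e^{a\cdot X}<\infty$, and $\mathbb E\,e^{\varepsilon\|X\|}<\infty$ for some $\varepsilon>0$.*

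Part i restricts one tail of one linear combination of the coordinates. It assumes nothing about the competing distribution. Some special cases follow.

**Proposition 5.** *Let $p\ge2$.*

*i. If $\mathbb E\,e^{c\|X\|}<\infty$ for every $c>0$, then $P$ is determined at every threshold. This covers finite Gaussian mixtures and all compactly supported distributions.*

*ii. If $\mathbb E\,e^{c\|X\|}<\infty$ for some $c>0$, then $P$ is determined whenever $\min_j\tau_j$ is large enough.*

*iii. Let $p$ be even and $c>0$. The condition $\mathbb E\exp\big(c\sum_j(-1)^jX_j/\tau_j\big)<\infty$ guarantees that $P$ is determined if and only if $c\ge\log(1+\sqrt2)$.*

The number $\gamma$ is the norm of an operator. Let $L^2_a$ be the space with norm $\|F\|_a=\|e^{a\cdot x}F(x)\|_{L^2}$, and let $\sigma_jF(x)=F(x+\tau_je_j)$. When all $a_j\ne0$, the operator
$$J=\frac1p\sum_{j=1}^p(\sigma_j-1)(\sigma_j+1)^{-1}$$
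is bounded on $L^2_a$. Write $V_P(x)=P(|X_j-x_j|\le\tau_j\text{ for all }j)$. Up to a constant factor, $V_P$ is the distribution smoothed by a box kernel.

**Theorem 6 (Stable reconstruction).** *Let $\gamma=\gamma(a,\tau)<1$, and suppose that $e^{a\cdot x}$ is integrable under $P$ and $Q$. Then*
$$\frac{1-\gamma}2\|V_P-V_Q\|_a\le\|ld_{MHR}(\cdot;P,\tau)-ld_{MHR}(\cdot;Q,\tau)\|_a\le\frac{1+\gamma}2\|V_P-V_Q\|_a .$$
*The iteration $V_0=0$, $V_{n+1}=2\,ld_{MHR}(\cdot;P,\tau)+|JV_n|$ satisfies $\|V_n-V_P\|_a\le\gamma^n\|V_P\|_a$.*

## 4 Examples

### 4.1 Processes with equal marginals

Brownian motion on $[0,1]$ and the process $\sqrt t\,Z$, with $Z$ standard normal, have the same marginals. Their modified half-region depths therefore coincide. By Theorem 3, their local modified depths differ for every finite $\tau$. The information on dependence is lost only in the limit $\tau=\infty$.

### 4.2 The wind speed design

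Agostinelli (2015) analyzes daily wind speed profiles with $p=96$ and $\tau=2.619$. Here $\log(1+\sqrt2)/\tau$ lies between $0.336$ and $0.337$. By Proposition 5, the depth determines the joint law of the 96 readings as soon as
$$\mathbb E\exp\Big(0.337\sum_{i=1}^{48}(X_{2i}-X_{2i-1})\Big)<\infty .$$
As a statement about laws on $\mathbb R^{96}$, this is false with $0.336$ in place of $0.337$. The sum is at most the total variation of the profile. Hence the same exponential moment of the total variation suffices on every grid of even size.

## 5 Concluding remarks

Localization is usually introduced to reveal several centers. For the modified half-region depth it also turns a function of the marginals into a complete description of the process. After discretization to $p\ge2$ points this remains true under a tail condition, and Theorem 4 identifies all the exponential moments that can serve as that condition.

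The results concern the depth as a function on the whole space. They do not say that the ranks of the observed curves carry the same information. Nor do they decide, for an individual heavy-tailed distribution, whether it is determined.

# Appendix

Section A states the lattice results needed for Theorem 4.ii. Section B contains the proofs.

## A Auxiliary results in the finite dimensional case

By rescaling the coordinates we assume from now on that all $\tau_j=1$. The shifts $\sigma_j$ act on functions on $\mathbb R^d$ or on $\mathbb Z^d$. Put $A_j=\sigma_j+1$, $\Delta_j=\sigma_j-1$ and
$$B_d=\prod_{j\le d}A_j=\sum_{\alpha\in\{0,1\}^d}\sigma^\alpha,\qquad S_d=\sum_{j\le d}\Delta_j\prod_{i\le d,\,i\ne j}A_i=\sum_{\alpha\in\{0,1\}^d}(2|\alpha|-d)\,\sigma^\alpha .$$
We write $B=B_p$, $S=S_p$, $D=\Delta_1\cdots\Delta_p$ and $\mathbf e=(1,\dots,1)$. A *unit cube* is a set $k+\{0,1\}^d$.

For $\varepsilon>0$ let
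$$\omega(k)=\prod_j\omega_j(k_j),\qquad \omega_j(n)=\max(1,e^{a_jn})\,e^{\varepsilon|n|}.$$
Let $\ell^1(\omega)$ be the space of functions on $\mathbb Z^p$ with $\sum|f|\omega<\infty$. Let $\mathcal Z$ consist of those $f\in\ell^1(\omega)$ whose sum along every axis-parallel line is zero.

We consider integer *periods* $L_1,\dots,L_p$ with
$$L_j>w_j:=10(1+L_1+\dots+L_{j-1}).$$
Let $I_j=\{0,\dots,w_j-1\}+L_j\mathbb Z$, and call its maximal runs of consecutive integers *gaps*. Put
$$N_d=\{k\in\mathbb Z^d: k_j\in I_j\text{ for at most one }j\le d\}.$$

The first proposition is a unique continuation property.

**Proposition 7.** *Let $2\le d\le p$, $\theta\in\mathbb R$ and $k\in\mathbb Z^d$. There is a finite set $\Lambda\subset\mathbb Z^d$ such that, for every $y:\mathbb Z^d\to\mathbb R$ vanishing outside $N_d$, each of the following implies $y(k)=0$:*

*(a) $(S_d+\theta B_d)y=0$ on $\Lambda$;*

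*(b) $S_dy\ge0$ on $\Lambda$.*

By duality, it yields nonnegative solutions of the equation $Sm=f$ on $N_p$.

**Proposition 8.** *Let $p\ge2$.*

*i. For every $f\in\ell^1(\omega)$ there is a nonnegative $m\in\ell^1(\omega)$ with $Sm=f$ on $N_p$.*

*ii. Every element of $\mathcal Z$ equals $Dc$ for some $c\in\ell^1(\omega)$.*

The last proposition supplies the perturbation that the depth will fail to detect.

**Proposition 9.** *Let $p\ge2$. Suppose that some $a_j=0$, or that $\sum_j(\coth a_j+1/|\sinh a_j|)>p$. Then there are $\varepsilon>0$, periods as above, and $h,\varphi\in\mathcal Z$ with $h\not\equiv0$, such that*
$$p|Bh|\le|Sh|\quad\text{on }\mathbb Z^p,\tag{1}$$
*and, at every $k$ with $Sh(k)\ne0$,*
$$k+\{0,1\}^p\subset N_p,\qquad \varphi(k)=p\,Bh(k)\operatorname{sgn}Sh(k).\tag{2}$$

## B Proofs

**Proof of Theorem 3.** Each of the sets $\{s_n=1\}$ and $\{s_n=0\}$ occupies asymptotically half of every subinterval of $T$. Also $u-\tau\le y_n\le l+\tau$.

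Suppose that $z\in C(T)$ satisfies $l\le z\le u$. Then $|z-y_n|\le\tau$. Moreover, $z<y_n$ on $\{s_n=1\}$ and $z>y_n$ on $\{s_n=0\}$. So both integrands in Definition 2, evaluated at $Y=z$ and $y=y_n$, tend to $1/2$.

If $z<l$ at some point, then $z<l$ on an interval. For large $n$ this interval contains a point where $s_n=1$, and there $y_n-z>\tau$. The case where $z>u$ at some point is symmetric. In both cases the integrands are eventually zero. Dominated convergence gives the formula.

The bands in the statement, together with $\emptyset$, are closed under finite intersections. They include all closed balls of radius less than $\min\tau/2$, and so they generate the Borel $\sigma$-field of the separable space $C(T)$. Their probabilities therefore determine $P$. ∎

**Proof of Theorems 4.i and 6.** Let $g_P(x)=P(x+[0,1]^p)$. For almost every $x$, and for every $x$ when $P$ has a density, $P$ gives no mass to the hyperplanes $\{z_j=x_j+n\}$, $n\in\mathbb Z$. For such $x$,
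$$\operatorname{EL}(x+\mathbf e)=\sum_\alpha\frac{|\alpha|}p\,g_P(x+\alpha),\qquad \operatorname{HL}(x+\mathbf e)=\sum_\alpha\frac{p-|\alpha|}p\,g_P(x+\alpha).$$
Hence
$$2\,ld_{MHR}(x+\mathbf e;P)=Bg_P(x)-\tfrac1p|Sg_P(x)|,\qquad V_P(x+\mathbf e)=Bg_P(x).\tag{3}$$

The assumption $\gamma\le1$ forces $p\ge2$. The term $\alpha=e_1$ then gives
$$g_P(x+e_1)/p\le ld_{MHR}(x+\mathbf e;P)\le Bg_P(x).$$
By Fubini's theorem, $\int e^{a\cdot x}g_P\,dx$ is a positive constant times $\mathbb E\,e^{a\cdot X}$. So this moment is finite exactly when $e^{a\cdot x}ld_{MHR}$ is integrable. In particular, any $Q$ with almost everywhere the same depth as $P$ also has the moment. When the moment is finite, $e^{a\cdot x}g_P$ is bounded and integrable, so $g_P\in L^2_a$.

Map $F\in L^2_a$ to the Fourier transform of $e^{a\cdot x}F$. Then $\sigma_j$ becomes multiplication by $z_j=e^{-a_j+i\xi_j}$. As $|z_j|\ne1$, the operator $B$ has a bounded inverse and $J=SB^{-1}/p$. Thus (3) reads
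$$2\,ld_{MHR}(\cdot;P)=V_P-|JV_P|.\tag{4}$$

As $\xi_j$ runs through a period, $(z_j-1)/(z_j+1)$ runs once around the circle whose diameter has endpoints $-\tanh(a_j/2)$ and $-\coth(a_j/2)$. We can therefore write it as $-\coth a_j+\zeta_j(\xi_j)$, with $|\zeta_j|=1/|\sinh a_j|$.

By the triangle inequality, the multiplier of $J$ has modulus at most $\gamma$. Equality requires $\zeta_1$ and $\zeta_2$ to have the same argument, which happens only on a null set. Hence
$$\|JF\|_a<\gamma\|F\|_a\qquad\text{for every }F\ne0 .\tag{5}$$

If the depths of $P$ and $Q$ agree almost everywhere, (4) gives $|V_P-V_Q|\le|J(V_P-V_Q)|$. By (5), $V_P=V_Q$ almost everywhere. Now $V_P$ is the convolution of $P$ with the indicator of a cube, whose Fourier transform is nonzero almost everywhere. So $P=Q$.

Finally, (5) shows that $V\mapsto|JV|$ is $\gamma$-Lipschitz on $L^2_a$. Together with (4), this gives both claims of Theorem 6. ∎

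**Proof of Proposition 7.** To lighten the notation, we argue as if (a) or (b) held on all of $\mathbb Z^d$. Every conclusion at a given point will use the hypothesis and earlier conclusions at only finitely many points, chosen independently of $y$. Collecting these points gives $\Lambda$.

We use induction on $d$. Write $y_n=y(\cdot,n)$ for the layers of $y$. Each layer vanishes outside $N_{d-1}$. With $R_\pm=S_{d-1}+(\theta\pm1)B_{d-1}$, we have
$$\big((S_d+\theta B_d)y\big)_n=R_+y_{n+1}+R_-y_n .\tag{6}$$
In case (b) we use this with $\theta=0$.

*Step 1: the middle layer of each gap vanishes.* Put $\ell=w_d/10$. Let $G=\{n_0,\dots,n_0+10\ell-1\}$ be a gap of $I_d$, and let $n_*=n_0+5\ell$.

For $n\in G$, the layer $y_n$ is supported on the points having no coordinate in a gap. These points form finite boxes, and no unit cube meets two of the boxes. Fix one box $K$ and put $z=y\mathbf 1_{K\times G}$. The hypothesis on $y$, used at finitely many points, gives the same hypothesis for $z$ throughout the layers $|n-n_*|\le2\ell$.

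In case (a), write $z_n=Z_n(\sigma_1,\dots,\sigma_{d-1})\,\delta_c$, where $c$ is the upper corner of $K$. Here $Z_n$ is a polynomial of degree less than $\ell$. By (6), $R_+Z_{n+1}=-R_-Z_n$ as polynomials, and so
$$R_+^\ell Z_{n_*+\ell}=\pm R_-^\ell Z_{n_*},\qquad R_+^\ell Z_{n_*}=\pm R_-^\ell Z_{n_*-\ell}.$$

The irreducible factors of $R_+-R_-=2B_{d-1}$ are the $A_j$. At $\sigma_j=-1$, both $R_\pm$ reduce to $-2\prod_{i<d,\,i\ne j}A_i\ne0$. So $R_+$ and $R_-$ are nonzero and coprime, and at least one of them is nonconstant. Both $R_+^\ell$ and $R_-^\ell$ divide $Z_{n_*}$, which must then be zero by its degree.

In case (b), the identity $\Delta_1A_d+A_1\Delta_d=2(\sigma_1\sigma_d-1)$ gives
$$S_d=2(\sigma_1\sigma_d-1)\prod_{1<i<d}A_i+\sum_{1<j<d}\Delta_j\prod_{i\ne j}A_i .$$
Hence the finitely supported function $S_dz$ sums to zero over each hyperplane $k_d-k_1=\text{const}$.

On the support of $S_dz$, the coordinate $k_1$ ranges over at most $L_1$ consecutive values. So if such a hyperplane meets the support in a layer $|n-n_*|\le\ell$, it meets the support only in layers $|n-n_*|\le2\ell$. There $S_dz\ge0$, which contradicts the zero sum. Thus $S_dz=0$ on the layers $|n-n_*|\le\ell$, and the argument for (a) applies.

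In both cases, $y_{n_*}=0$.

*Step 2: conclusion under (a).* Let $d=2$ and $n=n_*+s$ with $0<s<L_2$. Iterating (6) from the two zero layers $n_*$ and $n_*+L_2$ gives
$$R_+^sy_n=0,\qquad R_-^{L_2-s}y_n=0.$$
These are coprime polynomials in one variable, so Bézout's identity gives $y_n=0$.

Let $d\ge3$. If $y_n=0$, then $R_+y_{n+1}=0$. The induction hypothesis (a), with parameter $\theta+1$, gives $y_{n+1}=0$. Every layer is reached from a middle layer in fewer than $L_d$ such steps.

*Step 3: conclusion under (b).* For $d=2$ we have $S_2=2(\sigma_1\sigma_2-1)$, so $y$ is nondecreasing along diagonals. Since $w_2\ge L_1$, each diagonal meets $I_1\times I_2$ in both directions. There $y=0$, and hence $y\equiv0$.

For $d\ge3$, put $\bar y=\sum_{n=n_*}^{n_*+L_d}y_n$. The two end layers vanish, so (6) gives
$$2S_{d-1}\bar y=\sum_{n=n_*}^{n_*+L_d-1}(S_dy)_n\ge0 .$$
By induction, $\bar y=0$. Every nonnegative term on the right is then zero. Thus $S_dy=0$, and case (a) finishes the proof. ∎

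**Proof of Proposition 8.** *i.* We use Farkas' lemma. On a finite dimensional real space, a linear form that is nonnegative wherever finitely many given forms are all nonnegative is a nonnegative combination of those forms.

Fix $k\in N_p$. By Proposition 7(b), the lemma applies to each of the forms $y\mapsto\mp y(k)$ and the forms $y\mapsto Sy(l)$, $l\in\Lambda$. These involve finitely many values of $y$. So there are finitely supported $m_k^\pm\ge0$ such that, for every $y$ vanishing outside $N_p$,
$$\pm y(k)=-\sum_l m_k^\pm(l+\mathbf e)\,Sy(l)=\sum_l y(l)\,Sm_k^\pm(l).$$
The last equality holds because $2|\alpha|-p$ changes sign under $\alpha\mapsto\mathbf e-\alpha$.

Thus $Sm_k^\pm=\pm\delta_k$ on $N_p$. By periodicity, we can take the $m_k^\pm$ to be translates of finitely many functions. The ratios $\omega(k\pm e_j)/\omega(k)$ are bounded, so
$$m=\sum_{k\in N_p}\big(f(k)_+\,m_k^++f(k)_-\,m_k^-\big)$$
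lies in $\ell^1(\omega)$ and has the required properties.

*ii.* In one variable, a summable $z$ with zero sum equals $\Delta c$, where
$$c(n)=\sum_{l<n}z(l)=-\sum_{l\ge n}z(l).$$
Use the first expression for $n\le0$ and the second for $n>0$. Since $\omega_j$ grows at least geometrically away from $0$, we get $\sum|c|\omega_j\le C\sum|z|\omega_j$. This operation preserves zero line sums in the other variables, so it can be applied to each variable in turn. ∎

**Proof of Proposition 9.** We first construct a product solution of (1). We then deform it so that $Sh$ has a zero on every axis-parallel line meeting the support of $Bh$. These zeros allow us to give $\varphi$ zero line sums.

*Step 1: blocks.* Put $\rho(b)=\coth b+1/|\sinh b|$. This equals $\coth(b/2)$ for $b>0$ and $\tanh(b/2)$ for $b<0$. By the hypothesis, we can choose $b_j>a_j$ when $a_j\ge0$, and $b_j<a_j$ when $a_j<0$, so that
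$$\sum_j\rho(b_j)>p.\tag{7}$$

*Step $n$* of a sequence $v$ is the pair $(v_n,v_{n+1})$. It is *idle* if $v_n+v_{n+1}=0$. Otherwise it is *active*, with *slope* $(v_n-v_{n+1})/(v_n+v_{n+1})$.

A *block* is a finite sequence of nonzero numbers, with at least two steps, all active, such that $\sum(v_n+v_{n+1})=0$. Its *gain* is the modulus of its last term divided by that of its first.

For each $j$, put $r=e^{-|b_j|}$ and define a *long block*, depending on a large integer $n$, as follows.

- If $b_j>0$, take $(-1-\zeta,\,1,\,-r,\dots,(-r)^n)$, where $\zeta=(1-r)\sum_{i=0}^{n-1}(-r)^i\in(0,1-r]$. Its slopes are $1+2/\zeta$ and $\rho(b_j)$.
- If $b_j<0$, fix an integer $q\ge1/(1-r)$. Take $(r^n,\dots,r,\,1,\,-x,\dots,-x)$ with $q+1$ copies of $-x$, where
$$x=\frac{1+(1+r)\sum_{i=0}^{n-1}r^i}{2q+1}<1 .$$
Its slopes are $\rho(b_j)$, $(1+x)/(1-x)$ and $0$.

In both cases all slopes are at least $\rho(b_j)$. The block has $n+O(1)$ steps and gain $e^{-b_jn+O(1)}$.

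Let $L_j$ be $w_j+1$ plus the number of steps, and write the gain as $e^{-b_j'L_j}$. For $j=1,\dots,p$ in turn, take $n$ so large that $b_j'$ lies strictly on the same side of $a_j$ as $b_j$.

The *short block* is $(1,\,-1-\delta_j,\,1+2\delta_j)$, where $\delta_j$ has the sign of $b_j$ and $0<|\delta_j|<1/2$. Its gain is $1+2\delta_j$, and its slopes are $-1-2/\delta_j$ and $-3-2/\delta_j$. Let $\eta_j^*$ be the largest modulus of a slope in any long block or in a short block of index less than $j$. Choose $\delta_1,\dots,\delta_p$ in turn so small that both slopes exceed $p(1+\eta_j^*)$ in modulus.

*Step 2: a product solution.* Let $M_1$ be a positive integer, to be fixed in Step 3. We define a sequence $h_j$ on $\mathbb Z$ with $h_j(0)=1$.

The steps $0\le n<2M_1L_j$ are idle, and we call them the *pause*. In every other period $iL_j\le n<(i+1)L_j$, the steps from $iL_j+w_j$ onwards run through a nonzero multiple of one block, and the remaining steps are idle. If $b_j>0$, we use long blocks to the right of the pause and short blocks to the left. If $b_j<0$, we do the opposite.

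No active step lies in $\tilde I_j:=I_j\cup(I_j-1)$. On the side of the long blocks, $|h_j(n)|$ is of order $e^{-b_j'n}$. On the other side it decays exponentially, and there $e^{a_jn}\le1$. So $\sum|h_j|\omega_j<\infty$ for small $\varepsilon$. Also
$$2\sum_n h_j(n)=\sum_n\big(h_j(n)+h_j(n+1)\big)=0 .$$
Hence $h^0(k)=\prod_jh_j(k_j)$ belongs to $\mathcal Z$.

If some $k_j$ is idle, then $Bh^0(k)=0$. Otherwise $-Sh^0(k)/Bh^0(k)$ is the sum of the $p$ slopes. If all the blocks involved are long, this sum exceeds $p$ by (7). If not, the short block of largest index dominates, and the sum exceeds $p$ in modulus. So $h^0$ satisfies (1).

*Step 3: deforming a cross-section.* Fix $j$. Put $H=\bigotimes_{i\ne j}h_i$, and let $B',S'$ be the operators $B_{p-1},S_{p-1}$ in the variables other than $j$. Call a move $F\to\tilde F$ between functions on $\mathbb Z^{p-1}$ *admissible* if
$$p\,|B'(\tilde F-F)|\le|S'(\tilde F-F)+B'(\tilde F+F)|\quad\text{everywhere}.\tag{8}$$
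We construct admissible moves $H=H_0\to H_1\to\dots\to H_{M_1}=H$ with three properties.

- **(P1)** Each $H_\nu-H$ is bounded by $C|H|$ and has zero line sums. For $i\ne j$, the function $A_i(H_\nu-H)$ vanishes unless $k_i$ is an active step of $h_i$.
- **(P2)** If all coordinates of $s\in\mathbb Z^{p-1}$ are active, then $B'H_\nu(s)=0$ for some $\nu$.
- **(P3)** For each $\nu$ and each $i\ne j$, the function $H_{\nu+1}-H_\nu$ vanishes on some hyperplane $\{k_i=n\}$ with $n\in I_i$.

For an active step $n$ of $h_i$, let $n^-$ and $n^+$ be the previous and the next active steps of the same parity. Blocks have at least two steps, so any three successive active steps include both parities. Hence $n^\pm$ are at most three active steps away from $n$.

For $n<n'$ of equal parity, let $\chi[n,n'](k)=(-1)^k$ for $n<k\le n'$, and let it be zero elsewhere. This sequence has zero sum. The sum of its terms $k$ and $k+1$ is $\pm1$ for $k\in\{n,n'\}$ and zero otherwise.

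First consider a single point $s$ with all coordinates active. Relabel the variables as $1,\dots,p-1$, and put $\beta=B'H(s)\ne0$. Define
$$u=\pm\beta\bigotimes_i\chi[s_i,s_i^+],\qquad v=\beta\,\chi[s_1^-,s_1^{++}]\otimes\bigotimes_{i>1}\chi[s_i,s_i^+],$$
with the sign chosen so that $B'u(s)=-\beta$. The functions $B'u$ and $B'v$ are supported, respectively, on the disjoint sets
$$E=\prod_i\{s_i,s_i^+\},\qquad E'=\{s_1^-,s_1^{++}\}\times\prod_{i>1}\{s_i,s_i^+\},$$
and have modulus $|\beta|$ there.

On $E$ we have $|S'v|=2|\beta|$. On $E'$ we have $|B'H|\ge c_0|\beta|$. The constant $c_0>0$ depends on neither $s$ nor $M_1$, because there are finitely many blocks and idle steps preserve modulus. For the same reason, $|u|+|v|\le C|H|$.

For $m=0,\dots,M-1$, make the two moves
$$H+\tfrac mMu\ \longrightarrow\ H+\tfrac{m+1}Mu+t_mv\ \longrightarrow\ H+\tfrac{m+1}Mu ,\qquad t_m\in[0,t_*].$$
We check (8) on three sets.

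- Outside $E\cup E'$, its left side is zero.
- On $E'$, its left side is at most $pt_*|\beta|$, and its right side is at least $\big(2c_0-C(t_*+1/M)\big)|\beta|$. So (8) holds once $t_*>0$ and $1/M$ are small.
- On $E$, the left side is zero for the second move. For the first move it equals $p|\beta|/M$, while the right side has the form $|c\pm2\beta t_m|$ with $c$ independent of $t_m$. Each point of $E$ thus excludes an interval of length $p/M$ for $t_m$. If $M>2^{p-1}p/t_*$, a valid $t_m$ remains.

We have reached $H+u$, and $B'(H+u)(s)=0$. The same argument, with increments $-u/M$, returns to $H$. The round trip takes $4M$ moves, with $M$ independent of $s$, $j$ and $M_1$.

To treat all $s$, number the active steps of each $h_i$ consecutively, and colour them by their number modulo $\mu=10+\max_iL_i$. For two active steps of equal colour, the intervals $(n^-,n^{++}]$ are separated by more than $L_i$ integers.

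Consequently, among points $s$ with the same vector of colours, no unit cube meets the supports attached to two different points. Their round trips can therefore be made simultaneously. Treating the colour vectors one after another takes $M_1=4M\mu^{p-1}$ moves. Properties (P1) and (P2) hold by construction. Property (P3) holds because each separating stretch contains a point of $I_i$.

*Step 4: the function $h$.* Call the steps $w_j+2\nu L_j$, $0\le\nu<M_1$, the *moving steps* of coordinate $j$. They lie in the pause and outside $\tilde I_j$. The word "active" continues to refer to $h_j$.

Let $\nu(n)$ be the number of moving steps less than $n$, and let $k'$ denote $k$ without its $j$th coordinate. Using the moves constructed for the index $j$, put
$$h^j(k)=(-1)^{k_j}\,(H_{\nu(k_j)}-H)(k'),\qquad h=h^0+\sum_{j=1}^ph^j .$$
Each index $0<\nu<M_1$ is used for $2L_j$ consecutive values of $k_j$. With (P1), this gives $h^j\in\mathcal Z$. Also, $h^j$ vanishes on the unit cube at $k$ unless $k_j$ is in the pause. So $h\in\mathcal Z$ and $h\not\equiv0$.

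The following facts hold by construction:

- $A_jh^j(k)=0$ unless $k_j$ is moving.
- For $i\in\{0,\dots,p\}\setminus\{j\}$, $A_jh^i(k)=0$ unless $k_j$ is active.

Therefore $Bh(k)\ne0$ is possible in only two cases. In the first, all coordinates are active. Then $h=h^0$ on the unit cube at $k$, and (1) holds by Step 2.

In the second, one coordinate $k_j$ is moving and the others are active. Then $h=h^0+h^j$ on the cube. With $\nu=\nu(k_j)$,
$$|Bh(k)|=|B'(H_{\nu+1}-H_\nu)(k')|,$$
$$|Sh(k)|=\big|S'(H_{\nu+1}-H_\nu)(k')+B'(H_{\nu+1}+H_\nu)(k')\big| ,$$
so (1) follows from (8).

The two facts also show that $A_jh(k)=0$ whenever $k_j\in\tilde I_j$. Hence
$$Sh(k)=0\quad\text{if }k_j\in\tilde I_j\text{ for at least two indices }j.\tag{9}$$
This proves the first part of (2).

*Step 5: the function $\varphi$.* Let $Bh(k)\ne0$ and $1\le i\le p$. We claim that $Sh$ vanishes at the point obtained by replacing $k_i$ with a suitable $k_i^*\in I_i$. The value $k_i^*$ depends on $k$, but it is taken from a fixed finite set.

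At points whose $i$th coordinate lies in $I_i$, we have $Sh=-2\prod_{l\ne i}A_l\,h$. There are two cases.

If all coordinates of $k$ other than the $i$th are active, apply (P2) to the moves for the index $i$. The resulting $\nu$ satisfies $0<\nu<M_1$, so it is used for $2L_i$ consecutive values of the $i$th coordinate. Take $k_i^*\in I_i$ among these values.

Otherwise, $k_j$ is moving for some $j\ne i$. On that layer, $A_jh=\pm(H_{\nu+1}-H_\nu)$, where the moves are those for the index $j$. Then (P3) provides $k_i^*$. This proves the claim.

Now define
$$\varphi=\sum_{k:\,Bh(k)\ne0}p\,Bh(k)\operatorname{sgn}Sh(k)\ \bigotimes_{i=1}^p(\delta_{k_i}-\delta_{k_i^*}).$$
Each tensor product has zero line sums. The $k_i^*$ are bounded and $\omega_i\ge1$, so the series converges absolutely in $\ell^1(\omega)$. Thus $\varphi\in\mathcal Z$.

By the claim and (9), each tensor product agrees with $\delta_k$ on the set $\{Sh\ne0\}$. This proves the second part of (2). ∎

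**Proof of Theorem 4.ii.** Let $\Psi\ge0$ be a nonzero smooth function supported in $(-\frac14,\frac14)^p$.

*The case $p=1$.* Take a smooth positive density with Gaussian tails and maximum $c$, equal to $c$ on $[-\frac54,\frac54]$ and at most $c/2$ outside $[-\frac32,\frac32]$. Let $F$ be its distribution function. For small $\delta>0$, the functions $F_\pm=F\pm\delta\Psi$ are distribution functions with smooth positive densities. Their depths are
$$\min\big(F_\pm(x)-F_\pm(x-1),\ F_\pm(x+1)-F_\pm(x)\big).$$

For $|x|<\frac14$, both depths equal $c-\delta\Psi(x)$. For $|x-1|<\frac14$, the first term is $c\mp\delta\Psi(x-1)$. The second term is unperturbed and at most $7c/8$, so it gives the minimum when $\delta$ is small. The case $|x+1|<\frac14$ is symmetric. Elsewhere neither term is perturbed.

*The case $p\ge2$.* Replacing $X$ by $-X$ reflects the depth and changes $a$ to $-a$. We may therefore assume that some $a_j=0$ or that $\sum_j\coth a_j\ge0$. Then $\gamma>1$ gives the hypothesis of Proposition 9. Take $h$ and $\varphi$ from that proposition.

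By Proposition 8, there are $c,f,m_1\in\ell^1(\omega)$ with
$$Dc=h,\qquad Df=\varphi,\qquad m_1\ge0,\qquad Sm_1=f\ \text{ on }N_p .$$
Put $W=|c|+m_1+\omega^{-2}$, which lies in $\ell^1(\omega)$. Apply Proposition 8.i to $-SW$ and add $W$ to the solution. This gives $m_0\in\ell^1(\omega)$ with $m_0\ge W$ and $Sm_0=0$ on $N_p$.

Let $\kappa\ge0$ be smooth and supported in $(-\frac34,\frac34)^p$, with $\kappa>|\partial_1\cdots\partial_p\Psi|$ on $[-\frac12,\frac12]^p$. Define
$$q_\pm(x)=\sum_{k\in\mathbb Z^p}\Big[m_0(k)\,\kappa(x-k)+\big(m_1(k)\pm c(k)\big)\,\partial_1\cdots\partial_p\Psi(x-k)\Big].$$
The sums are locally finite. The functions $q_\pm$ are smooth and strictly positive, and they differ because $c\not\equiv0$. They have the same finite integral, and both integrate $e^{a\cdot x}$ and $e^{\varepsilon\|x\|}$.

By (3) and homogeneity, it remains to show that $Bg-|Sg|/p$ is the same for the two functions $g_\pm(x)=\int_{x+[0,1]^p}q_\pm$. With $g_\kappa(x)=\int_{x+[0,1]^p}\kappa$, we have
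$$g_\pm(x)=\sum_km_0(k)\,g_\kappa(x-k)+\sum_k\big(Dm_1(k)\pm h(k)\big)\Psi(x-k).$$
By (1), the terms containing $h$ contribute to $Bg_\pm(x)$ or $Sg_\pm(x)$ only when $x\in k+(-\frac14,\frac14)^p$ for some $k$ with $Sh(k)\ne0$. Fix such $x$ and $k$.

The support of $g_\kappa$ lies in $(-\frac74,\frac34)^p$. So $g_\kappa(x-l)\neq0$ only for $l\in k+\{0,1\}^p$, and this cube lies in $N_p$ by (2). It follows that
$$\sum_lSm_0(l)\,g_\kappa(x-l)=0,\qquad DSm_1(k)=Df(k)=\varphi(k).$$
Consequently,
$$Sg_\pm(x)=\big(\varphi(k)\pm Sh(k)\big)\Psi(x-k).$$

By (1) and (2), $|\varphi(k)|\le|Sh(k)|$. Therefore
$$|Sg_+(x)|-|Sg_-(x)|=2\varphi(k)\operatorname{sgn}\big(Sh(k)\big)\Psi(x-k)=2p\,Bh(k)\,\Psi(x-k).$$
The right side equals $p\big(Bg_+(x)-Bg_-(x)\big)$. After normalization, $q_+$ and $q_-$ thus have the same depth at every point. ∎

**Proof of Proposition 5.** Suppose that the coordinates of $a$ are nonzero and not all of the same sign. As $\min_j|a_j\tau_j|\to\infty$ with these signs fixed,
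$$\gamma(a,\tau)\to\frac1p\Big|\sum_j\operatorname{sgn}a_j\Big|\le\frac{p-2}p<1 .$$
Parts i and ii follow from Theorem 4.i, by enlarging $a$ and $\tau$ respectively.

For part iii, take $a_j=(-1)^jc/\tau_j$. Then $\gamma=1/\sinh c$, which is at most $1$ exactly when $c\ge\log(1+\sqrt2)$. The two parts of Theorem 4 give the two implications. ∎

## References

Agostinelli, C. (2015). Local half-region depth for functional data. arXiv:1512.04395.

Agostinelli, C. and Romanazzi, M. (2011). Local depth. *J. Statist. Plann. Inference* 141, 817–830.

Carleman, T. (1939). Sur un problème d'unicité pour les systèmes d'équations aux dérivées partielles à deux variables indépendantes. *Ark. Mat. Astr. Fys.* 26B, no. 17.

Francisci, G., Agostinelli, C., Nieto-Reyes, A. and Vidyashankar, A. N. (2023). Analytical and statistical properties of local depth functions motivated by clustering applications. *Electron. J. Stat.* 17. arXiv:2008.11957.

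Gorin, E. A. and Koldobskii, A. L. (1987). On potentials of measures in Banach spaces. *Siberian Math. J.* 28.

Hoffmann-Jørgensen, J. (1975). Measures which agree on balls. *Math. Scand.* 37, 319–326.

Koshevoy, G. A. (2002). The Tukey depth characterizes the atomic measure. *J. Multivariate Anal.* 83, 360–364.

Kuelbs, J. and Zinn, J. (2015). Half-region depth for stochastic processes. *J. Multivariate Anal.* 142. arXiv:1401.5817.

López-Pintado, S. and Romo, J. (2011). A half-region depth for functional data. *Comput. Statist. Data Anal.* 55, 1679–1695.

Meshkov, V. Z. (1992). On the possible rate of decay at infinity of solutions of second order partial differential equations. *Math. USSR-Sb.* 72, 343–361.

Nagy, S. (2021). Halfspace depth does not characterize probability distributions. *Statist. Papers* 62. arXiv:1810.09207.

Preiss, D. and Tišer, J. (1991). Measures in Banach spaces are determined by their values on balls. *Mathematika* 38, 391–397.

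Struyf, A. and Rousseeuw, P. J. (1999). Halfspace depth and regression depth characterize the empirical distribution. *J. Multivariate Anal.* 69, 135–153.

Wynne, G. and Nagy, S. (2021). Statistical depth meets machine learning: kernel mean embeddings and depth in functional data analysis. arXiv:2105.12778.
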